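# A Normalization Layer Has the Capacity of One Neuron: Size-Independent Generalization Bounds for Normalized Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer normalization is part of almost every modern architecture, yet it lies outside the theory of size-independent generalization bounds. That theory needs activations that act coordinate by coordinate, and its polynomial bounds fail for general Lipschitz layers. We determine what happens for normalization. Firstly, on every data set, the linear readouts of a normalized layer of any width and with unconstrained weights have exactly the Rademacher complexity of one threshold neuron. Up to constants, the same bound holds with a spectrally bounded MLP on top, and for cosine similarities. In input dimension $d$ these models need order $d$ samples, where parameter counting gives at least $d^2$. Secondly, we prove a Frobenius-norm bound for deep normalized nets that contains no width, dimension or logarithm. For ReLU nets without skip connections it is tight up to a factor linear in the depth. As an application, we obtain distribution-free sample bounds for Forster transforms and Tyler's estimator.

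## 1 Introduction

A central goal of learning theory is to bound the generalization error of a neural net without reference to its number of parameters. For nets that alternate linear maps with coordinate-wise activations, such bounds follow from constraints on the Frobenius norms of the weights (Neyshabur et al., 2015; Golowich et al., 2018).

The nets used in practice have a third kind of layer. LayerNorm (Ba et al., 2016) and RMSNorm (Zhang & Sennrich, 2019) divide a hidden vector by its length, as do cosine-similarity models. This operation resists the existing theory for two reasons.

The first is that it couples all the coordinates. Daniely & Granot (2024) and Magen & Shamir (2023) showed that a Lipschitz layer which is not coordinate-wise can destroy polynomial size-independent bounds. So the Lipschitz constant of normalization cannot by itself yield such a bound.

The second is that it removes the scale of the incoming weights. Without a stabilizing constant in the denominator, those weights can be shrunk at will, and a norm constraint on them restricts nothing.

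This leaves open the following question.

> *What is the sample complexity of a normalized layer, and do size-independent bounds hold for deep nets that contain such layers?*

We answer the first part up to absolute constants, and the second part affirmatively.

**Why Rademacher Complexity.** Rademacher complexity controls the gap between training and test loss uniformly over a class (Bartlett & Mendelson, 2002). It is also defined on each sample separately. This lets us compare a normalized layer with a single neuron on every data set, and not only in the worst case.

### 1.1 Overview of Normalized Nets & Our Main Results

For $\varepsilon\ge0$ and $z\in\mathbb R^k$, let
$$r_\varepsilon(z)=\sqrt{\|z\|^2+\varepsilon},\qquad N_\varepsilon(z)=z/r_\varepsilon(z),\qquad N_0(0)=0 .$$
LayerNorm with gain $\gamma$, shift $\beta$ and stabilizer $\varepsilon_0$ is the map $y\mapsto\sqrt k\,\mathrm{diag}(\gamma)N_{k\varepsilon_0}(Py)+\beta$, where $P$ subtracts the mean. RMSNorm omits $P$ and $\beta$. We absorb $P$ into the preceding weights, which does not increase their norms. We absorb $\sqrt k\,\gamma$ and $\beta$ into the following weights.

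**Theorem (Informal Statement of Theorem 4.1).** On every sample, the functions $x\mapsto\langle u,N_\varepsilon(Ax+b)\rangle$, with $\|u\|\le1$ and arbitrary $A$, $b$ and width, have the same Rademacher complexity as the functions $x\mapsto\mathrm{sign}(\langle w,x\rangle+b)$. Replacing the linear readout by a one-hidden-layer net with bounded spectral norms and offsets costs a constant factor.

As an example, consider the net
$$x\mapsto\frac1k\sum_{j=1}^k v_j\,\sigma\big(\mathrm{LayerNorm}(Ax+b)_j\big),\qquad x\in\mathbb R^d, \tag{1}$$
where $\sigma$ is ReLU or GELU and $v,\gamma,\beta$ have bounded entries. Its Rademacher complexity on $m$ points is $O(\sqrt{d/m})$. Nothing is assumed about $A$, $b$, $k$, the stabilizer or the data.

**Theorem (Informal Statement of Theorems 4.3 and 4.4).** Consider ReLU nets on the unit ball with an embedding matrix $A$, followed by $L$ blocks $z\mapsto z+V_l\,\sigma(W_lN_\varepsilon(z))$ and a normalized readout. For arbitrary widths and biases, their Rademacher complexity is at most
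$$\frac{1+8(L+1)\Lambda}{\sqrt m},\qquad \Lambda=\frac{\|A\|_F}{\sqrt\varepsilon}\prod_{l=1}^L\Big(1+\frac{\|V_l\|_F\|W_l\|_F}{\sqrt\varepsilon}\Big).$$
A generalization bound of similar form holds with $\sqrt\varepsilon$ replaced by constant multiples of the lengths of the hidden vectors on the training data. That bound remains valid at $\varepsilon=0$.

**Why There Are Two Kinds of Bound.** The first theorem ignores the incoming weights and depends on $d$. The second ignores all dimensions and depends on the weights. The first cannot extend to depth: Proposition 4.5 shows that two normalizations with a ReLU layer between them shatter arbitrarily many points on a line.

## 2 Related Works

Neyshabur et al. (2015) proved a width-free bound with a factor exponential in the depth. Golowich et al. (2018) reduced that factor to the square root of the depth, and Sellke (2024) refined their result. Nakhleh & Nowak (2026) treat further activations. Vardi et al. (2022) showed that spectral norms alone do not give bounds free of both width and dimension. These works concern coordinate-wise activations.

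Covering arguments do allow vector-valued Lipschitz layers (Bartlett et al., 2017; Wei & Ma, 2019). Edelman et al. (2022) use them for transformers, with LayerNorm replaced by projection onto the unit ball. These bounds carry logarithmic factors and use $(2,1)$-norms, which can exceed Frobenius norms by the square root of the width. Cheng et al. (2026) treat normalized residual nets by covering the parameter space. Ni et al. (2024) showed that stacks of LayerNorm and linear maps can fit arbitrary labels.

Normalization after a linear map also defines Tyler's (1987) scatter estimator and the transform of Forster (2002), which Diakonikolas et al. (2021) use to learn halfspaces. For elliptical distributions, Tyler's estimator reaches spectral error $\eta$ from $O(d\log^2d/\eta^2)$ samples (Franks & Moitra, 2020), and in fact from $O(d/\eta^2)$ (Lau & Ramachandran, 2026). Our application concerns arbitrary distributions.

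### 2.1 Comparison to Parameter Counting and to Golowich et al. (2018)

*Firstly,* the superlevel sets of $x\mapsto\langle u,N_\varepsilon(Ax+b)\rangle$ include all centered ellipsoids. The pseudo-dimension of this class is therefore at least of order $d^2$, and bounds based on it cannot beat $d/\sqrt m$. We know of no better earlier bound for unconstrained weights. Theorem 4.1 gives the optimal $\sqrt{d/m}$.

*Secondly,* Theorem 4.3 has the form of the bound of Golowich et al., with each normalization contributing exactly its Lipschitz constant $1/\sqrt\varepsilon$. To our knowledge it is the first width-free Frobenius-norm bound for such nets. Our depth factor is $L$ where theirs is $\sqrt L$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm tr}$ for the trace norm. The rows of $W$ are $w_j$. We set $\mathrm{sign}(0)=0$. The letter $C$ denotes absolute constants.

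## 3 The Mathematical Setup

**Definition 1 (Rademacher Complexity).** For a sample $x_1,\dots,x_m$ and independent uniform signs $\xi_i$,
$$\hat{\mathcal R}(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\xi_if(x_i).$$
We identify a function with its vector of values on the sample.

**Assumption 1.** The activation has the form $\sigma(t)=\alpha_0+\alpha_1t+\int|t-s|\,\mu(ds)$ for a signed measure $\mu$, where
$$|\alpha_1|+|\mu|(\mathbb R)\le1,\qquad \tau:=|\alpha_0|+\int|s|\,|\mu|(ds)<\infty .$$

ReLU, leaky ReLU and the absolute value satisfy this with $\tau=0$. Constant multiples of GELU, SiLU, softplus, ELU, tanh and the sigmoid satisfy it with $\mu=\sigma''/2$.

**Definition 2 (Normalized Layers and Their Heads).** Fix $\varepsilon\ge0$ and a class $\Phi$ of feature maps into $\mathbb R^d$. A *normalized layer over $\Phi$* is a map $h(x)=N_\varepsilon(A\phi(x)+b)$, with $\phi\in\Phi$ and arbitrary $k$, $A\in\mathbb R^{k\times d}$, $b\in\mathbb R^k$. Let $h$ and $h'$ range over normalized layers over $\Phi$ and $\Phi'$. Define
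$$\begin{aligned}
\mathcal S(\Phi)&=\{x\mapsto\mathrm{sign}(\langle w,\phi(x)\rangle+b):\ \phi\in\Phi,\ w\in\mathbb R^d,\ b\in\mathbb R\},\\
\mathrm{Lin}(\Phi)&=\{\langle u,h\rangle:\ \|u\|\le1\},\\
\mathrm{MLP}_M(\Phi)&=\Big\{\langle a,\sigma(Wh+c)\rangle:\ \|a\|\|W\|\le M,\ \sum_j|a_j|(|c_j|+\tau)\le M\Big\},\\
\mathrm{Cos}(\Phi,\Phi')&=\{(x,x')\mapsto\langle h(x),h'(x')\rangle\}.
\end{aligned}$$

The net (1) lies in $\mathrm{MLP}_M$ with $M=O(1)$: take $a=v/k$, $W=\sqrt k\,\mathrm{diag}(\gamma)$ and $c=\beta$.

**Definition 3 (Interval Norm).** For $\varphi:\mathbb R\to\mathbb R$, let $\kappa(\varphi)$ be the infimum of the total variation of signed measures $\nu$ on intervals such that
$$\varphi(t)-\varphi(s)=\int\mathrm{length}([s,t]\cap I)\,\nu(dI)\quad\text{for all }s\le t .$$

The quantity $\kappa$ is subadditive and even. If $\varphi$ is Lipschitz and $\varphi'$ is nonnegative and unimodal, then $\kappa(\varphi)\le\sup\varphi'$. Indeed $\varphi'=\int_0^\infty\mathbf 1[\varphi'>v]\,dv$, and each superlevel set is an interval. Thus $\kappa(\mathrm{ReLU})=1$, and Assumption 1 gives $\kappa(\sigma)\le2$.

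**Definition 4 (Deep Normalized Nets).** Fix $\varepsilon\ge0$, $\theta\in\{0,1\}$ and $B_0,\dots,B_L>0$. The class $\mathcal F$ consists of the functions $f(x)=\langle u,N_\varepsilon(z_L)\rangle$ on $\{\|x\|\le1\}$, where
$$z_0=Ax+b_0,\qquad z_l=\theta z_{l-1}+V_l\,\sigma\big(W_lN_\varepsilon(z_{l-1})+c_l\big)+b_l\quad(1\le l\le L),$$
and $\|u\|\le1$, $\|A\|_F\le B_0$, $\|V_l\|_F\|W_l\|_F\le B_l$. All widths and biases are arbitrary. The choice $\theta=1$ gives skip connections.

## 4 Results

### 4.1 First Main Result: The Rademacher Complexity of a Normalized Layer

**Theorem 4.1.** For every $\varepsilon\ge0$, all feature classes $\Phi,\Phi'$ and every sample, the following hold.

(a) $\hat{\mathcal R}(\mathrm{Lin}(\Phi))=\hat{\mathcal R}(\mathcal S(\Phi))$.

(b) Under Assumption 1, $\hat{\mathcal R}(\mathrm{MLP}_M(\Phi))\le25M\,\hat{\mathcal R}(\mathcal S(\Phi))$. For ReLU the left side is at least $\frac M2\hat{\mathcal R}(\mathcal S(\Phi))$.

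(c) On a sample of pairs, let $R$ and $R'$ be the complexities of $\mathcal S(\Phi)$ and $\mathcal S(\Phi')$ on the first and second components. Then
$$\max(R,R')\le\hat{\mathcal R}(\mathrm{Cos}(\Phi,\Phi'))\le\tfrac\pi2(R+R').$$

If $\Phi$ is a single map, such as the identity or a frozen encoder, then $\hat{\mathcal R}(\mathcal S(\Phi))\le C\sqrt{d/m}$. For the identity and $m\ge d$, a sample that repeats the basis vectors evenly attains this order.

The method also covers an attention head with normalized queries, keys and values.

**Corollary 4.2.** Fix $\beta\ge0$. Consider the functions of $T$ tokens $x_1,\dots,x_T\in\mathbb R^d$ given by
$$\sum_{t=1}^Tp_t\,\langle u,N_\varepsilon(Vx_t)\rangle,\qquad p_t\propto\exp\big(\beta\langle N_\varepsilon(Qx_1),N_\varepsilon(Kx_t)\rangle\big),\quad\sum_tp_t=1,$$
with $\|u\|=1$ and arbitrary matrices $Q,K,V$. On any $m$ sequences their Rademacher complexity is at most $C(1+\beta)\sqrt{d/m}\,\log(2mT)\log(2m)$.

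### 4.2 Second Main Result: Size-Independent Bounds for Deep Normalized Nets

**Theorem 4.3.** Let $\varepsilon>0$. On every sample, the class of Definition 4 satisfies
$$\hat{\mathcal R}(\mathcal F)\le\frac{1+8(L+1)\Lambda}{\sqrt m},\qquad\Lambda=\frac{B_0}{\sqrt\varepsilon}\prod_{l=1}^L\Big(\theta+\frac{\kappa(\sigma)B_l}{\sqrt\varepsilon}\Big).$$

In practice the stabilizer is tiny. The next theorem replaces it by the hidden lengths seen in training.

**Theorem 4.4.** Let $\varepsilon\ge0$, fix $\rho_0,\dots,\rho_L>0$, and put
$$D_l=B_0\prod_{j=1}^l\Big(\theta+\frac{19\,\kappa(\sigma)B_j}{\rho_{j-1}}\Big),\qquad\Lambda_\rho=\sum_{l=0}^L\frac{D_l}{\rho_l}.$$
Let the loss $\ell(t,y)\in[0,1]$ be 1-Lipschitz in $t$. For an i.i.d. sample $(x_i,y_i)$, let $\hat p(f)$ be the fraction of indices $i$ with $r_\varepsilon(z_l(x_i))<2\rho_l$ for some $l$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
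$$\mathbb E\,\ell(f(x),y)\le\frac1m\sum_{i=1}^m\ell(f(x_i),y_i)+2\hat p(f)+C\,\frac{1+(L+1)\Lambda_\rho}{\sqrt m}+\sqrt{\frac{2\log(1/\delta)}m}.$$

At $\varepsilon=0$, multiplying $A$ and all $V_l,b_l$ by one positive number leaves $f$ unchanged. It also leaves the bound unchanged, once the $B_l$ and $\rho_l$ are rescaled with them.

**Proposition 4.5 (Lower Bounds).** Let $\sigma$ be ReLU and $\theta=0$.

(a) Suppose $\varepsilon>0$, $d\ge m$ and $B_l\ge\sqrt{2\varepsilon}$ for $l\ge1$. Then $\hat{\mathcal R}(\mathcal F)\ge\frac14\min(1,\Lambda/\sqrt m)$ on some sample.

(b) Suppose $\varepsilon=0$ and $L=d=1$. Then $\hat{\mathcal R}(\mathcal F)=1$ on any $m$ distinct points, for all $B_0,B_1>0$.

By (a), the factor $\Lambda$ in Theorem 4.3 is necessary. By (b), at $\varepsilon=0$ the weight norms alone give no bound, so Theorem 4.4 has to use further information.

### 4.3 An Application to Forster Transforms and Tyler's Estimator

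Take any distribution on $\mathbb R^d\setminus\{0\}$. For invertible $A$, let $M(A)=\mathbb E\,N_0(Ax)N_0(Ax)^\top$, and let $\hat M(A)$ be its average over $m$ i.i.d. points. We call $A$ an *$\eta$-Forster transform* of the distribution if $\|dM(A)-I\|\le\eta$, and of the sample if $\|d\hat M(A)-I\|\le\eta$. Tyler's estimator $\hat\Sigma$, when it exists, solves $d\hat M(\hat\Sigma^{-1/2})=I$.

**Theorem 4.6.** Let $0<\eta\le\frac12$.

(a) With probability at least $1-\delta$,
$$\sup_A\|\hat M(A)-M(A)\|_{\rm tr}\le C\sqrt{(d+\log(1/\delta))/m}.$$

(b) If $m\ge Cd\,(d\log(2d)+\log(1/\delta))/\eta^2$, then with probability at least $1-\delta$ every $\eta$-Forster transform of the sample is a $2\eta$-Forster transform of the distribution.

(c) Suppose $Cd\log(2d)/\eta^2\le m\le d^2/40$. For some distribution, with probability at least $\frac12$, some $\eta$-Forster transform of the sample has $\|dM(A)-I\|\ge\frac32$.

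Using the VC dimension of quadratic thresholds would require a factor $d$ more samples in both (a) and (b). The rate in (a) is optimal already for $A=I$ and the uniform distribution on a basis. Part (c) shows that the dependence on $d$ in (b) is optimal up to the logarithm.

## 5 Discussion

Our results place normalization on the same side as coordinate-wise activations. Its coupling of coordinates has no statistical cost. Its scale invariance does have one: it turns a linear neuron into a threshold neuron.

Some gaps remain. Theorem 4.3 and Proposition 4.5(a) differ by a factor of order $L$, and the lower bound is proved only without skip connections. We do not treat gated activations, or attention inside a deep stack. Theorem 4.6(c) concerns the worst Forster transform of a sample, and does not exclude a specially chosen one that generalizes from fewer points.

## 6 Methods

**Outline of the Proof Techniques.** The proofs have three steps. **(a)** We write normalization exactly as an average of threshold neurons whose coefficients have total mass one. **(b)** For a hidden layer on top, a random projection merges all its neurons into one before any supremum is taken. This is why a spectral norm suffices. **(c)** For $\varepsilon>0$, the threshold neurons of (a) become coordinate-wise Lipschitz activations, which can be peeled off without loss.

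The Gaussian identities below are classical. Identity (i) underlies one-bit compressed sensing (Plan & Vershynin, 2013), (ii) appears in PAC-Bayes margin bounds (Langford & Shawe-Taylor, 2002), and (iii) is Sheppard's formula, used in hashing by Charikar (2002). The Cauchy projection in step (b) is that of Indyk (2006). Iterated convex hulls go back to Bartlett (1998); see also E & Wojtowytsch (2020). The penalized loss in Theorem 4.4 follows Wei & Ma (2019).

We use four standard facts (Ledoux & Talagrand, 1991; Shalev-Shwartz & Ben-David, 2014; Vershynin, 2018).

- **(F1)** $\hat{\mathcal R}$ is unchanged by negation and by closed convex hulls, and is subadditive over sums of classes.
- **(F2)** Applying a fixed $\lambda$-Lipschitz function in each coordinate multiplies $\hat{\mathcal R}$ by at most $\lambda$.
- **(F3)** For a $[0,2]$-valued class, with probability at least $1-\delta$ every mean exceeds its empirical mean by at most $2\,\mathbb E\hat{\mathcal R}+\sqrt{2\log(1/\delta)/m}$.
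- **(F4)** A class of sets of VC dimension $v\ge1$ has $\hat{\mathcal R}\le C\sqrt{v/m}$ and at most $(m+1)^v$ traces on $m$ points.

Throughout, $g\sim N(0,I_k)$ and $g_0,g_0'\sim N(0,1)$ are independent.

**Lemma 6.1.** Let $z\in\mathbb R^k$, $r=r_\varepsilon(z)$ and $Z=\langle g,z\rangle+\sqrt\varepsilon\,g_0$.

(i) $N_\varepsilon(z)=\sqrt{\pi/2}\;\mathbb E[g\,\mathrm{sign}\,Z]$.

(ii) $\mathbb E\,\mathrm{sign}(\langle w,z\rangle+Z)=\mathrm{erf}(\langle w,N_\varepsilon(z)\rangle/\sqrt2)$ for every $w$.

(iii) If $Z'=\langle g,z'\rangle+\sqrt{\varepsilon'}g_0'$, then $\langle N_\varepsilon(z),N_{\varepsilon'}(z')\rangle=\sin\big(\frac\pi2\mathbb E[\mathrm{sign}\,Z\,\mathrm{sign}\,Z']\big)$.

(iv) $r=\sqrt{\pi/2}\,\mathbb E|Z|$, and $\rho/\sqrt{r^2+\rho^2}=\mathbb E\,e^{-Z^2/2\rho^2}$ for $\rho>0$.

**Proposition 6.2.** Let $\chi(v)=|v+1|-|v|-1$. With $h$ ranging over normalized layers over $\Phi$, put
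$$\mathcal A=\Big\{\sum_ja_j|\langle w_j,h\rangle|:\ a_j\ge0,\ \|a\|\|W\|\le1\Big\},\qquad\mathcal X=\{\chi(\langle w,h\rangle):\ w\text{ arbitrary}\}.$$
Both classes contain $0$. Moreover $\hat{\mathcal R}(\mathcal A)\le7\hat{\mathcal R}(\mathcal S(\Phi))$ and $\hat{\mathcal R}(\mathcal X)\le5\hat{\mathcal R}(\mathcal S(\Phi))$.

These two statements are proved in Appendices A and B.

**Definition 5 (Layered Seminorms).** Fix a sample in the unit ball, and let $\mathrm{clip}_{\alpha,\beta}(t)=\min(\max(t,\alpha),\beta)$ act coordinate-wise. Put $K_0=\{(\langle w,x_i\rangle)_i:\|w\|\le1\}$. Let $K_{n+1}$ be the closed symmetric convex hull of
$$\{\mathrm{clip}_{\alpha,\beta}(t):\ t\in K_n,\ -1\le\alpha\le\beta\le1\}.$$
For a scalar function $f$ and a vector-valued function $z$, define
$$\|f\|_n=\inf\{\lambda\ge0:\ f\in\lambda K_n+\mathbb R\mathbf 1\},\qquad G_n(z)=\big(\mathbb E\|\langle g,z\rangle\|_n^2\big)^{1/2}.$$

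We have $K_n\subseteq K_{n+1}\subseteq[-1,1]^m$, so $\|\cdot\|_n$ is nonincreasing in $n$. It is a seminorm on the subspace where it is finite, and hence $\|\mathbb Ef\|_n\le\mathbb E\|f\|_n$ for random $f$.

**Lemma 6.3.**

(i) $\|\varphi\circ f\|_{n+1}\le\kappa(\varphi)\|f\|_n$.

(ii) If $\mathcal G\subseteq[-1,1]^m$ and $\|f\|_n\le\lambda$ for all $f\in\mathcal G$, then $\hat{\mathcal R}(\mathcal G)\le(1+4(n+1)\lambda)/\sqrt m$.

(iii) If $\|\langle u,h\rangle\|_n\le\omega$ for all $\|u\|\le1$, then $G_{n+1}(V\sigma(Wh+c)+b)\le\kappa(\sigma)\|V\|_F\|W\|_F\,\omega$.

**Proposition 6.4 (Peeling a Normalization Layer).** Let $\|u\|\le1$ and $\rho>0$. Put $\tilde N_\rho(z)=z/\max(r_\varepsilon(z),\rho)$ and $\Gamma(t)=\mathrm{clip}_{0,1}(2-t)$.

(i) If $\varepsilon>0$, then $\|\langle u,N_\varepsilon(z)\rangle\|_{n+1}\le G_n(z)/\sqrt\varepsilon$.

(ii) $\|\langle u,\tilde N_\rho(z)\rangle\|_{n+3}\le19\,G_n(z)/\rho$.

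(iii) $\|\Gamma(r_\varepsilon(z)/\rho)\|_{n+2}\le3\,G_n(z)/\rho$.

These two statements are proved in Appendices C and D. Appendices E, F and G prove Corollary 4.2, Proposition 4.5 and Theorem 4.6.

**Proof of Theorem 4.1.** Write $\mathcal S=\mathcal S(\Phi)$ and $z(x)=A\phi(x)+b$. For fixed $(g,g_0)$, the function $x\mapsto\mathrm{sign}\,Z(x)$ lies in $\mathcal S$. The class $\mathcal S$ is symmetric and contains the constants $\pm1$.

(a) Fix the signs $\xi$. Lemma 6.1(i) gives
$$\sum_i\xi_i\langle u,h(x_i)\rangle=\sqrt{\tfrac\pi2}\,\mathbb E\Big[\langle g,u\rangle\sum_i\xi_i\,\mathrm{sign}\,Z(x_i)\Big]\le\sqrt{\tfrac\pi2}\,\mathbb E|\langle g,u\rangle|\cdot\sup_{s\in\mathcal S}\sum_i\xi_is(x_i).$$
Since $\sqrt{\pi/2}\,\mathbb E|\langle g,u\rangle|=\|u\|\le1$, the upper bound follows. Conversely, take $z=\lambda(\langle w,\phi\rangle+b)e_1$ and $u=e_1$. As $\lambda\to\infty$, the output tends to $\mathrm{sign}(\langle w,\phi\rangle+b)$.

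(b) Put $t_j=\langle w_j,h\rangle$. For $e\ne0$ we have $|t+e|=|t|+|e|+|e|\chi(t/e)$. Substituting this into Assumption 1 gives
$$\langle a,\sigma(Wh+c)\rangle=c_*+\alpha_1\langle W^\top a,h\rangle+\mu(\mathbb R)\sum_ja_j|t_j|+\sum_ja_j\int_{s\ne c_j}|c_j-s|\,\chi\Big(\frac{t_j}{c_j-s}\Big)\mu(ds),$$
where $c_*=\sum_ja_j\sigma(c_j)$. We bound the four terms in units of $\hat{\mathcal R}(\mathcal S)$.

- Since $|c_*|\le\sum_j|a_j|(|c_j|+\tau)\le M$, the first contributes at most $M$.
- By (a), the second contributes at most $|\alpha_1|M$.
- Splitting $a$ by sign shows $\sum_ja_j|t_j|\in M\mathcal A-M\mathcal A$. So the third contributes at most $14|\mu|(\mathbb R)M$.
- The coefficients in the fourth have total mass at most $\sum_j|a_j|(|c_j|+\tau)\le M$. It therefore lies in $M\,\overline{\mathrm{conv}}\,\mathcal X-M\,\overline{\mathrm{conv}}\,\mathcal X$ and contributes at most $10M$.

The total is at most $25M$. For ReLU, the limit used in (a) produces $M\mathbf 1[\langle w,\phi\rangle+b>0]$. Every member of $\mathcal S$ is a difference of two such indicators, which gives the lower bound.

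(c) For $s,s'\in\{-1,0,1\}$ we have $ss'=\frac12(|s+s'|-|s-s'|)$. By (F1) and (F2), the products of members of $\mathcal S(\Phi)$ and $\mathcal S(\Phi')$ have complexity at most $R+R'$. By Lemma 6.1(iii), each member of $\mathrm{Cos}(\Phi,\Phi')$ is the function $\sin(\frac\pi2\,\cdot)$ applied to an average of such products. Now (F2) gives the upper bound. For the lower bound, let one tower tend to the constant $e_1$ and use the limit in (a) for the other. ∎

**Proof of Theorem 4.3.** We have $\|\langle g,Ax+b_0\rangle\|_0\le\|A^\top g\|$, so $G_0(z_0)\le B_0$. Proposition 6.4(i), Lemma 6.3(iii) and the triangle inequality give
$$G_{2l}(z_l)\le\Big(\theta+\frac{\kappa(\sigma)B_l}{\sqrt\varepsilon}\Big)G_{2l-2}(z_{l-1}).$$
One more use of Proposition 6.4(i) gives $\|f\|_{2L+1}\le\Lambda$. Since $|f|\le1$, Lemma 6.3(ii) finishes the proof. ∎

**Proof of Theorem 4.4.** Given $f$, define $\tilde f$ and $\tilde z_l$ with the same weights, but applying $\tilde N_{\rho_l}$ in place of $N_\varepsilon$ to the $l$-th hidden vector. Put
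$$\Pi=\min\Big(1,\sum_{l=0}^L\Gamma\big(r_\varepsilon(\tilde z_l)/\rho_l\big)\Big),\qquad J(x,y)=\ell(\tilde f(x),y)+\Pi(x)\in[0,2].$$
Suppose that at $x$, in either of the two nets, the $l$-th hidden vector has $r_\varepsilon\ge\rho_l$ for every $l$. By induction on $l$, the two nets then agree at $x$.

This holds whenever $\Pi(x)<1$, and otherwise $J\ge1$. Hence $\ell(f(x),y)\le J(x,y)$ everywhere. At a training point not counted by $\hat p(f)$, the nets agree and $\Pi=0$. So the empirical mean of $J$ is at most the training loss plus $2\hat p(f)$.

The induction in the previous proof, now with Proposition 6.4(ii), gives $G_{4l}(\tilde z_l)\le D_l$. Proposition 6.4(ii), (iii) and Lemma 6.3(i) then give
$$\|\tilde f\|_{4L+3}\le19\Lambda_\rho,\qquad\|\Pi\|_{4L+3}\le3\Lambda_\rho .$$
By (F1), (F2) and Lemma 6.3(ii), the functions $J$ have complexity at most $(2+352(L+1)\Lambda_\rho)/\sqrt m$. The theorem follows from (F3). ∎

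## Appendix

### A Proof of Lemma 6.1

If $r=0$, then $z=0$ and $Z=0$, and all the claims hold. The same applies to (iii) if $r_{\varepsilon'}(z')=0$.

Otherwise $Z\sim N(0,r^2)$, which gives (ii) and (iv). Since $\mathbb E[g\mid Z]=zZ/r^2$, we have $\mathbb E[g\,\mathrm{sign}\,Z]=z\,\mathbb E|Z|/r^2$, which gives (i). The correlation of $Z$ and $Z'$ is $c=\langle N_\varepsilon(z),N_{\varepsilon'}(z')\rangle$. Sheppard's formula $\mathbb E[\mathrm{sign}\,Z\,\mathrm{sign}\,Z']=\frac2\pi\arcsin c$ gives (iii). ∎

### B Proof of Proposition 6.2

Both classes contain $0$, by taking zero weights.

*The class $\mathcal A$.* Let $h=N_\varepsilon(z)$ and $F=\sum_ja_j|\langle w_j,h\rangle|\in\mathcal A$. By Cauchy–Schwarz, $0\le F\le\|a\|\|Wh\|\le1$. Take independent standard Cauchy variables $\zeta_j$, independent of $(g,g_0)$, and put
$$Y(x)=\sum_j\zeta_ja_j\langle w_j,z(x)\rangle .$$
By stability of the Cauchy law, $Y(x)$ is distributed as $r_\varepsilon(z(x))F(x)\zeta_1$. The independent variable $Z(x)$ is distributed as $r_\varepsilon(z(x))g_0$. The length cancels when we compare them:
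$$\Pr(|Y(x)|>|Z(x)|)=\psi(F(x)),\qquad\psi(t)=\frac2\pi\,\mathbb E\arctan\frac t{|g_0|}.$$
If the length is zero, both sides vanish. For each $x$, almost surely,
$$\mathbf 1[|Y|>|Z|]=\tfrac12\big|\mathrm{sign}(Y+Z)+\mathrm{sign}(Y-Z)\big| .$$
Both signs lie in $\mathcal S(\Phi)$ as functions of $x$. By (F1) and (F2), $\hat{\mathcal R}(\psi\circ\mathcal A)\le\hat{\mathcal R}(\mathcal S(\Phi))$. For $0<t\le1$,
$$\psi'(t)=\frac2\pi\,\mathbb E\frac{|g_0|}{g_0^2+t^2}\ge\frac2\pi\cdot\frac25\cdot\Pr\big(\tfrac12\le|g_0|\le2\big)>\frac17,$$
because the probability exceeds $0.57$. So $\psi^{-1}$ is 7-Lipschitz on $\psi([0,1])$, and (F2) gives the claim.

*The class $\mathcal X$.* By Lemma 6.1(ii), $\mathrm{erf}(\langle w,h\rangle/\sqrt2)$ is an average of members of $\mathcal S(\Phi)$. The function $\chi$ has slope $2$ on $[-1,0]$ and slope $0$ elsewhere. On $[-1,0]$, the function $\mathrm{erf}(v/\sqrt2)$ has slope at least $\sqrt{2/(\pi e)}>2/5$. Hence $\chi(v)$ is a 5-Lipschitz function of $\mathrm{erf}(v/\sqrt2)$, and (F2) applies. ∎

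### C Proof of Lemma 6.3

(i) Let $f=\lambda t+c\mathbf 1$ with $t\in K_n$ and $\lambda>0$, and let $\nu$ represent $\varphi$. For an interval $I$, let $[\alpha_I,\beta_I]$ be the closure of $\frac{I-c}\lambda\cap[-1,1]$. Take $\alpha_I=\beta_I=0$ if this set is empty. Then
$$\varphi(f_i)-\varphi(c-\lambda)=\lambda\int\big(\mathrm{clip}_{\alpha_I,\beta_I}(t_i)-\alpha_I\big)\,\nu(dI).$$
So $\|\varphi\circ f\|_{n+1}$ is at most $\lambda$ times the total variation of $\nu$. Take infima over $\lambda$ and $\nu$.

(ii) Let $\gamma\sim N(0,I_m)$ and $\mathsf w(K)=\mathbb E\sup_{t\in K}\langle\gamma,t\rangle$. Then $\mathsf w(K_0)=\mathbb E\|\sum_i\gamma_ix_i\|\le\sqrt m$.

Let $U$ be the set of clipped vectors that generates $K_{n+1}$. Minimum and maximum are 1-Lipschitz for the sup norm, so
$$\|\mathrm{clip}_{\alpha,\beta}(t)-\mathrm{clip}_{\alpha',\beta'}(t')\|^2\le\|t-t'\|^2+m(\alpha-\alpha')^2+m(\beta-\beta')^2 .$$
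The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increments has a smaller expected supremum. Comparing with $\langle\gamma,t\rangle+\sqrt m(g_0\alpha+g_0'\beta)$ gives $\mathsf w(U)\le\mathsf w(K_n)+2\sqrt m$.

The variables $S_\pm=\sup_{t\in U}\langle\pm\gamma,t\rangle$ have mean $\mathsf w(U)$. They are $\sqrt m$-Lipschitz in $\gamma$, so their variances are at most $m$ by the Gaussian Poincaré inequality. Therefore
$$\mathsf w(K_{n+1})=\mathbb E\max(S_+,S_-)=\mathsf w(U)+\tfrac12\mathbb E|S_+-S_-|\le\mathsf w(K_n)+3\sqrt m .$$
Hence $\mathsf w(K_n)\le(3n+1)\sqrt m$. Jensen's inequality gives $\hat{\mathcal R}(K_n)\le\sqrt{\pi/2}\,\mathsf w(K_n)/m$.

Since $K_n$ is compact, each $f\in\mathcal G$ equals $\lambda t+c\mathbf 1$ with $t\in K_n$, and then $|c|\le1+\lambda$. Thus
$$\sqrt m\,\hat{\mathcal R}(\mathcal G)\le\sqrt{\pi/2}\,(3n+1)\lambda+1+\lambda\le1+4(n+1)\lambda .$$

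(iii) By (i), $\|\sigma(\langle w_j,h\rangle+c_j)\|_{n+1}\le\kappa(\sigma)\|w_j\|\omega$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\langle g,V\sigma(Wh+c)+b\rangle\|_{n+1}\le\kappa(\sigma)\,\omega\,\|V^\top g\|\,\|W\|_F .$$
Finally, $\mathbb E\|V^\top g\|^2=\|V\|_F^2$. ∎

### D Proof of Proposition 6.4

Write $G=G_n(z)$ and $r=r_\varepsilon(z)$.

(i) Integrating out $g_0$ in Lemma 6.1(i) gives
$$\langle u,N_\varepsilon(z)\rangle=\mathbb E\big[\langle g,u\rangle\,\varphi(\langle g,z\rangle)\big],\qquad\varphi(t)=\sqrt{\pi/2}\;\mathrm{erf}(t/\sqrt{2\varepsilon}).$$
The derivative $\varphi'(t)=e^{-t^2/2\varepsilon}/\sqrt\varepsilon$ is unimodal, so $\kappa(\varphi)\le1/\sqrt\varepsilon$. By Lemma 6.3(i) and Cauchy–Schwarz,
$$\|\langle u,N_\varepsilon(z)\rangle\|_{n+1}\le\varepsilon^{-1/2}\,\mathbb E\big[|\langle g,u\rangle|\,\|\langle g,z\rangle\|_n\big]\le G/\sqrt\varepsilon .$$

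(ii) Put
$$p=\langle u,N_{\varepsilon+\rho^2}(z)\rangle,\qquad q=\frac\rho{\sqrt{r^2+\rho^2}},\qquad H(q)=\frac1{\max(q,\sqrt{1-q^2})}-1 .$$
Then $\langle u,\tilde N_\rho(z)\rangle=p+pH(q)$. By (i), $\|p\|_{n+1}\le G/\rho$.

Each of the next three functions has a derivative whose positive and negative parts are unimodal. Its interval norm is therefore at most the sum of their maxima. The last two are extended by constants outside the stated ranges.

- The function $e^{-t^2/2\rho^2}$ has $\kappa\le2e^{-1/2}/\rho\le5/(4\rho)$.
- The function $H$ on $[0,1]$ has $\kappa\le2+2=4$.
- The function $t^2$ on $[-\frac32,\frac32]$ has $\kappa\le3+3=6$.

Lemmas 6.1(iv) and 6.3(i) give $\|q\|_{n+1}\le5G/(4\rho)$, and then $\|H(q)\|_{n+2}\le5G/\rho$. We have $|p|\le1$, $0\le H\le\sqrt2-1$ and $pH=\frac14\big((p+H)^2-(p-H)^2\big)$. Hence
$$\|pH(q)\|_{n+3}\le\tfrac14\cdot2\cdot6\cdot6\,G/\rho=18\,G/\rho .$$
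Adding the bound on $p$ proves (ii).

(iii) The absolute value has $\kappa\le2$, so Lemma 6.1(iv) gives $\|r\|_{n+1}\le2\sqrt{\pi/2}\,G\le3G$. Since $\kappa(\Gamma)\le1$, the claim follows. ∎

### E Proof of Corollary 4.2

On the sample there are $2mT$ cosine scores and values. By Lemma 6.1(iii), each equals $\sin(\frac\pi2e)$, where $e$ is the mean of a product of two signs. For the values, use $u=N_0(u)$.

Replace each mean by an average over $n$ independent draws of the Gaussians. By Hoeffding's inequality and a union bound, some outcome has all errors at most $s=\sqrt{2\log(8mT)/n}$.

For values in $[-1,1]$, the output is 2-Lipschitz in the logits and 1-Lipschitz in the values, both for the sup norm. So the output changes by at most $\frac\pi2(2\beta+1)s$.

The approximation is determined by $4n$ sign patterns of affine functions on the $mT$ tokens. By (F4), each pattern has at most $(mT+1)^{2(d+1)}$ possibilities. The sup-norm covering number $\mathcal N(t)$ on the sample therefore satisfies
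$$\log\mathcal N(t)\le C(1+\beta)^2d\log^2(2mT)/t^2\qquad(0<t\le1).$$
Dudley's bound $\hat{\mathcal R}\le4\alpha+\frac{12}{\sqrt m}\int_\alpha^1\sqrt{\log\mathcal N(t)}\,dt$, with $\alpha=m^{-1/2}$, finishes the proof. ∎

### F Proof of Proposition 4.5

(a) Take $x_i=e_i$. Given the signs $\xi$, use width one, zero biases, $A=B_0m^{-1/2}\sum_i\xi_ie_i^\top$, $W_l=1$, $V_l=B_l$ and $u=1$. If $\xi_i=-1$, then $f(x_i)\le0$. If $\xi_i=1$, the numbers $y_l=N_\varepsilon(z_l)$ are positive and satisfy
$$y_0^{-2}=1+\frac{\varepsilon m}{B_0^2},\qquad y_l^{-2}=1+\frac\varepsilon{B_l^2}\,y_{l-1}^{-2}.$$
Since $\varepsilon/B_l^2\le\frac12$, we get $y_L^{-2}\le2+m/\Lambda^2$. Therefore
$$\hat{\mathcal R}(\mathcal F)\ge\tfrac12(2+m/\Lambda^2)^{-1/2}\ge\tfrac14\min(1,\Lambda/\sqrt m).$$

(b) Let $z_0=(B_0x,1)$. The unit vectors $h_i=N_0(z_0(x_i))$ are distinct, so some $c<1$ satisfies $\langle h_i,h_j\rangle\le c$ for all $i\ne j$. Put
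$$z_1=\frac{B_1}m\sum_j\xi_j\,\sigma\big(\langle h_j,N_0(z_0)\rangle-c\big).$$
Then $\|V_1\|_F\|W_1\|_F=B_1$, and $N_0(z_1(x_i))=\xi_i$ for every $i$. ∎

### G Proof of Theorem 4.6

Let $P$ be an orthogonal projection, $Q=I-P$ and $z\ne0$. For independent standard Gaussian vectors $g,g'$, consider
$$\langle g,Pz\rangle^2+\langle g',Pz\rangle^2\qquad\text{and}\qquad\langle g,Qz\rangle^2+\langle g',Qz\rangle^2 .$$
These are independent exponential variables with means $2\|Pz\|^2$ and $2\|Qz\|^2$. The first exceeds the second with probability $\|Pz\|^2/\|z\|^2$. Hence $x\mapsto\|PN_0(Ax)\|^2$ is an average of indicators of sets
$$\{x:\ \langle w_1,x\rangle^2+\langle w_2,x\rangle^2>\langle w_3,x\rangle^2+\langle w_4,x\rangle^2\}.$$
Each set is defined by one quadratic inequality in $4d$ parameters. So their class $\mathcal C$ has VC dimension $v\le Cd$ (Goldberg & Jerrum, 1995). Write $p(E)$ and $\hat p(E)$ for the true and empirical probabilities of $E\in\mathcal C$.

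(a) The matrix $\hat M(A)-M(A)$ has trace zero. Therefore
$$\|\hat M(A)-M(A)\|_{\rm tr}=2\sup_P\mathrm{tr}\,P\big(M(A)-\hat M(A)\big)\le2\sup_{E\in\mathcal C}\big(p(E)-\hat p(E)\big).$$
Now apply (F3) and (F4).

(b) Li et al. (2001) prove the following for $\alpha,\nu\in(0,\frac12]$. If $m\ge C(v\log(1/\nu)+\log(1/\delta))/(\alpha^2\nu)$, then with probability at least $1-\delta$,
$$|\hat p(E)-p(E)|\le\alpha\big(\hat p(E)+p(E)+\nu\big)\quad\text{for all }E\in\mathcal C .$$
Take $\alpha=\eta/4$ and $\nu=1/(2d)$. The inequality is preserved by averaging over $E$. So for a unit vector $u$, the numbers $a=u^\top\hat M(A)u$ and $b=u^\top M(A)u$ satisfy $|a-b|\le\alpha(a+b+\nu)$.

If $A$ is an $\eta$-Forster transform of the sample, then $a\le3/(2d)$. It follows that
$$|a-b|\le\frac{\alpha(2a+\nu)}{1-\alpha}\le\frac\eta d .$$

(c) For $C\ge1$, the range of $m$ forces $d\ge16/\eta$. Give each $e_j$, $1\le j\le d$, mass $(1-4/d)/d$. Give each $y_j=e_1+e_j$, $2\le j\le d$, mass $4/(d(d-1))$.

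The expected number of sample points of the form $y_j$ is $4m/d\le d/10$. By Markov's inequality, with probability at least $0.7$ there are at most $d/3$ of them. The unseen points $y_j$ then have total mass at least $2.4/d$.

Each of the $d$ sets $\{e_1\},\{e_2,y_2\},\dots,\{e_d,y_d\}$ has mass within $4/d^2\le\eta/(4d)$ of $1/d$. By Chernoff's bound and a union bound, with probability at least $0.9$ all their empirical frequencies are within $\eta/(2d)$ of $1/d$.

Suppose both events occur. Let $A_t=\mathrm{diag}(1,a_2,\dots,a_d)$, where $a_j=t$ if $y_j$ was seen and $a_j=1/t$ otherwise. As $t\to\infty$, the vector $N_0(A_ty_j)$ tends to $e_j$ if $y_j$ was seen, and to $e_1$ otherwise.

Thus $\hat M(A_t)$ tends to the diagonal matrix of the above frequencies, while $dM(A_t)_{11}-1$ tends to at least $2.4-4/d\ge2$. Any sufficiently large $t$ gives the required transform. ∎
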